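# Lower complexity bounds and a dichotomy for location problems on the real line

Claude

*Autonomous unpublished manuscript*

We determine when the exponent in the $O(n^2)$ bound of Hassin and Tamir can be lowered, for the model with setup costs whose disutilities are multiples of one tame function $f$. It can be lowered if and only if $f$ satisfies, piece by piece, a rational addition law. Otherwise every exact, error-free algorithm needs $\Omega(n^2/\log n)$ steps, even if all tame operations on two reals, including exponentials and logarithms, take unit time. For Gaussian, logarithmic and irrational power disutilities the complexity is $\Theta(n^2)$.

facility location, lower bounds, computation trees, addition theorems

## 0. Introduction

Hassin and Tamir [13] locate at most $p$ centers among $n$ points on the line in $O(n^2)$ time, for arbitrary setup costs and monotone disutility functions. The quadratic term comes from tabulating service costs, and they avoid it for linear functions and certain step functions. Later improvements [5,15] also concern linear and stepwise costs. We ask for which functions such an improvement exists.

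We settle this question, at the level of the exponent, when the disutilities are nonnegative multiples of a fixed function $f$. We require $f$ to be tame, a condition met by every function built in finitely many pieces from algebraic operations, exponentials and logarithms. Roughly, the exponent drops below 2 exactly when $f(x+y)$ is a rational expression in finitely many functions of $x$ and of $y$. Thus the logistic disutility admits a subquadratic algorithm and the Gaussian does not. The lower bounds use no unproved hypothesis. They apply to exact algorithms that never err, even when the points are known in advance.

We know of no earlier quadratic lower bound for this model with a fixed $f$. The methods of Ben-Or [3] and Grigoriev [11] require algebraic operations. For trees with transcendental operations, Grigoriev and Vorobjov [12] prove that testing membership in a polyhedron with $K$ faces takes $\Omega(\sqrt{\log K})$ steps, which is only $\Omega(\sqrt n)$ for the polyhedra used below. Shamos and Yuval [18] obtain a quadratic bound on the number of square roots needed to evaluate a sum of distances. Cost functions are classified for other purposes in [2] (approximate kernel sums, with conditional hardness) and [14] (concavity and submodularity of location objectives).

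Our main tool is Lemma 1, which applies the barrier method of nonlinear programming [9] to a single computation path. Its setting, certifying several linear inequalities at once, goes back to Rabin [17], and the idea of differentiating a combination of the tests on a path appears in [11]. The two counting arguments applied afterwards are known [4,19]. The algorithm uses grouping and fast matrix multiplication in the manner of [16,20].

## 1. The general model

The input consists of points $v_1<\dots<v_n$, weights $a_i\ge0$, setup costs $C_i\ge 0$, and an integer $p$, $1\le p\le n$. The function $f:[0,\infty)\to\mathbb R$ is fixed and nondecreasing, with $f(0)=0$. The problem is

$$\text{Minimize}\quad \sum_{j\in S}C_j+\sum_{i=1}^n a_i\min_{j\in S} f(|v_i-v_j|)\qquad\text{subject to } S\subseteq\{1,\dots,n\},\ 1\le |S|\le p. \tag{1.1}$$

The case $p=n$ is the relaxed model of [13].

A set or function is *tame* if it is definable in the structure $\mathbb R_{\rm an,exp}$. That is, it has a first-order definition over the reals using real constants, arithmetic, order, the exponential function, and restrictions of analytic functions to compact boxes. Anything defined by a first-order formula from tame objects is again tame. We use two facts [7,8].

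**(T1)** The domain of a tame function splits into finitely many tame analytic cells, on each of which the function is analytic. In the plane a cell is a point, an open vertical interval, the graph of an analytic function over an open interval, or an open region $\{\sigma<y<\sigma',\ \theta(y)<y'<\theta'(y)\}$ with $\theta,\theta'$ analytic. Infinite bounds are allowed. Consequently, in any dimension, a tame set has finitely many connected components, all tame, and it contains an open box if it has positive measure. A tame function on an open set is analytic near almost every point.

**(T2)** In a tame family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

For the lower bounds, an *algorithm* for given $n$ and $p$ is a rooted tree with finitely many edges leaving each node. Every edge carries a tame function $\varphi:D\to\mathbb R$, where $D\subseteq\mathbb R^2$, and names two available quantities, each an input or an earlier result. The edge can be traversed if this pair lies in $D$, and the value of $\varphi$ then becomes available. Every leaf names a set $S$. On each input some leaf must be reachable, and every reachable leaf must name an optimal set. The *cost* on that input is the least depth of a reachable leaf.

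A comparison is a node whose edges have the domains $y<y'$, $y=y'$ and $y>y'$. Domains may overlap, so coin tosses and discrete guesses are allowed. The definition therefore covers deterministic and Las Vegas programs for a real RAM with any tame unary or binary operations.

From now on $f$ is tame. By (T1), deleting finitely many *breakpoints*, including 0, divides $[0,\infty)$ into open intervals on which $f$ is analytic. Fix such a division and call the intervals *pieces*. For a piece $I$ put $J=\{x/2:x\in I\}$, so that $J+J=I$. A function on $J\times J$ is *separable* if it is a finite sum of products $\xi(x)\eta(y)$, whose *factors* $\xi,\eta$ are tame and analytic on $J$.

**Definition.** An *addition law of degree* $d\ge1$ on $I$ is an identity

$$\sum_{k=0}^d Q_k(x,y)\,f(x+y)^k=0,\qquad x,y\in J, \tag{1.2}$$

in which all $Q_k$ are separable and $Q_d\not\equiv0$. The law is *rational* if $d=1$.

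This is a variant of Weierstrass's classical notion of an addition theorem.

**Theorem 1.** *Let $f$ be tame and nondecreasing, with $f(0)=0$.*

(i) *If $f$ has a rational law on every piece, then for some $\delta=\delta(f)>0$, problem (1.1) is solvable for all $p$ in $O(n^{2-\delta})$ time. The machine is a deterministic real RAM that evaluates $f$ and the factors of these laws in constant time.*

(ii) *If on some piece $f$ has no rational law, every algorithm has worst-case cost $\Omega(n^2/\log n)$.*

(iii) *If on some piece $f$ has no law of any degree, every algorithm has worst-case cost at least $m^2/10-m$, where $m=\lfloor (n-1)/2\rfloor$.*

*Parts* (ii) *and* (iii) *hold for every $p$, on a set of points that depends only on $f$ and $n$.*

Sections 2 and 3 prove the lower bounds, and Section 4 proves (i).

## 2. A barrier approach to lower bounds

Let $M$ be a real $m\times m$ matrix. Let $\Lambda$ satisfy $|(Ma)_j|<\Lambda$ for all $j$ and all $a\in(0,1)^m$. We consider inputs $(a,c)$ in the box

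$$\mathcal B=(0,1)^m\times(-\Lambda,\Lambda)^m .$$

Inequalities between vectors are coordinatewise. The lemma says that if $c+Ma\ge0$ can be certified quickly, then $M$ is a limit of matrices described by few parameters.

**Lemma 1.** *Suppose that finitely many computation paths, each of length at most $s$, have the following properties.*

(A) *Every input in $\mathcal B$ with $c+Ma>0$ can traverse one of the paths.*

(B) *Every input in $\mathcal B$ that can traverse one of the paths satisfies $c+Ma\ge0$.*

*Put $L=s+m$. Then there are $m\times m$ matrices $G(z)$ and $H(z)$, whose entries are integer polynomials of degree at most $2L$ in $z\in\mathbb R^{10L}$, such that $M$ lies in the closure of*

$$\{G(z)^{-1}H(z):\ \det G(z)\ne0\}. \tag{2.1}$$

**Proof.** *Step 1: selecting an analytic path.* Begin every path with $m$ extra steps that check $(a_i,c_i)\in(0,1)\times(-\Lambda,\Lambda)$. Next split the domain of every step according to (T1). We obtain finitely many paths of length at most $L$, still satisfying (A) and (B), on which step $k$ applies an analytic function $\varphi_k$ on a cell $D_k$.

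We enlarge each $D_k$ to an open cell $E_k$, inside which $D_k$ is the zero set of an analytic function $e_k$:

| $D_k$ | $E_k$ | $e_k(y,y')$ |
|---|---|---|
| open | $D_k$ | $0$ |
| graph of $\theta$ over an interval $U$ | $U\times\mathbb R$ | $y'-\theta(y)$ |
| $\{\sigma\}\times U$ | $\mathbb R\times U$ | $y-\sigma$ |
| $\{(\sigma,\sigma')\}$ | $\mathbb R^2$ | $(y-\sigma)^2+(y'-\sigma')^2$ |

Extend $\varphi_k$ to $E_k$ by making it constant in the added directions. The extension is tame and analytic.

For a given path, let $X'$ be the set of inputs on which the extended computation is defined. It is a tame open subset of $\mathcal B$. The argument pair $h_k$ of step $k$ is an analytic map from $X'$ to $E_k$. The inputs that can traverse the path itself form the set

$$X=\{(a,c)\in X':\ e_k(h_k(a,c))=0\text{ for all }k\}.$$

By analyticity, each component of $X'$ either lies in $X$ or meets $X$ in a null set. Collect the components of the first kind, over all paths. There are finitely many. By (B), $c+Ma\ge0$ on each of them. By (A), they cover almost all points of $\mathcal B$ with $c+Ma>0$.

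For such a component $P$ write $P_a=\{c:(a,c)\in P\}$. By Fubini's theorem, for almost every $a\in(0,1)^m$ the point $-Ma$ lies in the closure of one of the sets $P_a$. For some $P$ this happens on a tame set of positive measure. Fix this $P$, its path, and an open box $A\subseteq(0,1)^m$ such that

$$-Ma\in\overline{P_a}\qquad\text{for all }a\in A. \tag{2.2}$$

*Step 2: the barrier.* Write $E_k=\{\sigma<y<\sigma',\ \theta(y)<y'<\theta'(y)\}$ and define

$$\beta_k(y,y')=y^2+y'^2+\frac1{y-\sigma}+\frac1{\sigma'-y}+\frac1{y'-\theta(y)}+\frac1{\theta'(y)-y'},$$

omitting terms with an infinite bound. This function is nonnegative, tame and analytic on $E_k$, and its sublevel sets are compact. Put

$$B(a,c)=\sum_k\beta_k(h_k(a,c)),\qquad (a,c)\in P.$$

The sublevel sets of $B$ are also compact. Indeed, take a sequence in one of them. Since $\mathcal B$ is bounded, we may assume that it converges in $\mathbb R^{2m}$. Along the sequence, $h_k$ stays in a compact subset of $E_k$. By induction on $k$, every extended step is therefore defined and continuous at the limit. Thus the limit is in $X'$. It is in $P$ because $P$ is closed in $X'$, and it is in the sublevel set by continuity.

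*Step 3: minimizers.* For $\varepsilon>0$, $a\in A$ and $u\in(1,2)^m$, consider

$$\min_{c\in P_a}\ \{u\cdot(c+Ma)+\varepsilon B(a,c)\}. \tag{2.3}$$

Both terms are nonnegative, so by Step 2 the set of minimizers is nonempty and compact. Let $\gamma_\varepsilon(a,u)$ be its lexicographically smallest element, and let $\tau_\varepsilon=\gamma_\varepsilon+Ma\ge0$. These maps are tame in $(\varepsilon,a,u)$. For every fixed $c\in P_a$,

$$\limsup_{\varepsilon\to0}\ u\cdot\tau_\varepsilon(a,u)\le u\cdot(c+Ma).$$

Hence (2.2) gives $\tau_\varepsilon\to0$ pointwise on the box $W=A\times(1,2)^m$.

We claim that each derivative $\partial\tau_{\varepsilon,j}/\partial a_i$ tends to zero in measure on $W$. Fix $\rho>0$ and a line parallel to the $a_i$-axis. Let $Z_\varepsilon$ be the set of points of $W$ on this line where the derivative exists and exceeds $\rho$. By (T2), $Z_\varepsilon$ has a bounded number of components.

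Suppose that the length of $Z_\varepsilon$ does not tend to zero. Then, along a sequence $\varepsilon\to0$, these sets contain intervals of a fixed positive length. Along a subsequence they contain a common closed interval, of length $\ell>0$ say. The function $\tau_{\varepsilon,j}$ increases by at least $\rho\ell$ across this interval, which contradicts convergence at its endpoints. Derivatives below $-\rho$ are treated in the same way. Fubini's theorem and bounded convergence now prove the claim.

By the claim and (T1), for every $\rho>0$ there are an $\varepsilon$ and a point of $W$ near which $\gamma_\varepsilon$ is analytic and at which all entries of $\partial\tau_\varepsilon/\partial a$ lie in $[-\rho,\rho]$.

*Step 4: the Hessian.* Since $P_a$ is open, the minimizer satisfies

$$u+\varepsilon\nabla_cB(a,\gamma_\varepsilon(a,u))=0 .$$

Differentiate at the point just chosen, first in $u$ and then in $a$. Writing $B_{cc}$ and $B_{ca}$ for the blocks of the Hessian, we get

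$$\mathrm{Id}+\varepsilon B_{cc}\frac{\partial\gamma_\varepsilon}{\partial u}=0,\qquad B_{ca}+B_{cc}\frac{\partial\gamma_\varepsilon}{\partial a}=0 .$$

The first equation shows that $B_{cc}$ is invertible. The second then gives

$$B_{cc}^{-1}B_{ca}=M-\frac{\partial\tau_\varepsilon}{\partial a}. \tag{2.4}$$

Let $z$ list the two first and three second partial derivatives of each $\varphi_k$ and each $\beta_k$, evaluated at $h_k$. There are at most $10L$ such numbers. By the chain rule and induction on $k$, the gradients of $\varphi_k\circ h_k$ and $\beta_k\circ h_k$ have entries that are integer polynomials in $z$ of degree at most $k$. The entries of their Hessians are integer polynomials of degree at most $2k-1$. These polynomials depend only on which arguments the steps name.

Thus $B_{cc}=G(z)$ and $B_{ca}=H(z)$ for fixed matrices $G,H$ of the required form. Letting $\rho\to0$ in (2.4) completes the proof. $\square$

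## 3. The nonrational case

Let $I$ be a piece on which $f$ has no rational law. For $x_1,\dots,x_m,y_0,y_1,\dots,y_m\in J$ define

$$M_{ji}=f(x_i+y_j)-f(x_i+y_0),\qquad i,j=1,\dots,m. \tag{3.1}$$

Call a polynomial *multilinear* if its degree in each variable is at most one.

**Lemma 2.** *For almost every choice of the $x_i$ and $y_j$, the entries of $M$ are not a zero of any nonzero multilinear polynomial over $\mathbb Q$. If $f$ has no law of any degree on $I$, they are, for almost every choice, algebraically independent over $\mathbb Q$.*

**Proof.** There are countably many polynomials $\Phi$ over $\mathbb Q$, and $\Phi(M)$ is analytic on the connected set $J^{2m+1}$. It therefore suffices to show that $\Phi(M)\not\equiv0$ for each nonzero $\Phi$ of the relevant kind.

Suppose otherwise, and take a counterexample of least total degree. It involves the variable $Z$ corresponding to some entry $M_{ji}$. Write $\Phi=\sum_{k=0}^d\Phi_kZ^k$, where the $\Phi_k$ do not involve $Z$, $d\ge1$ and $\Phi_d\ne0$. By minimality, $\Phi_d(M)\not\equiv0$. Fix all coordinates except $x_i$ and $y_j$ so that this remains true.

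Every entry other than $M_{ji}$ now depends on at most one of $x_i,y_j$. Hence each $\Phi_k(M)$ is separable. Substituting (3.1) for $Z$ and expanding gives a law of degree $d$ with leading coefficient $\Phi_d(M)$. If $\Phi$ is multilinear, then $d=1$. In either case the hypothesis is contradicted. $\square$

Choose distinct numbers as in Lemma 2. Place *customers* at $x_1,\dots,x_m$ and *sites* at $-y_0,\dots,-y_m$. Let $R$ be the diameter of this set and put $\Lambda=1+mf(R)$. For $(a,c)\in\mathcal B$ use the following data.

| Point | Weight | Setup cost |
|---|---|---|
| $x_i$ | $a_i$ | $6\Lambda$ |
| $-y_0$ | $0$ | $4\Lambda$ |
| $-y_j$, $j\ge1$ | $0$ | $4\Lambda+c_j$ |

If $n$ is even, add one more point with weight 0 and setup cost $6\Lambda$.

A single center at $-y_0$ has total cost less than $5\Lambda$. Any solution other than a single site costs at least $6\Lambda$. Moving the single center from $-y_0$ to $-y_j$ changes the cost by $(c+Ma)_j$. So, for every $p$, the center at $-y_0$ is optimal exactly when $c+Ma\ge0$, and it is the unique optimum when $c+Ma>0$.

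Consider an algorithm of cost at most $s$ on all these instances. Absorb the fixed input data into the functions on its edges. Finitely many paths of length at most $s$ end at a leaf naming the single center $-y_0$, and they satisfy (A) and (B). Also $|(Ma)_j|\le mf(R)<\Lambda$. Lemma 1 therefore applies, with $L=s+m$.

By Cramer's rule, the entries of $G^{-1}H$ are quotients $N_{ji}(z)/\Delta(z)$ of integer polynomials of degree at most $2Lm$, with $\Delta=\det G\not\equiv0$. By continuity, every polynomial relation among these rational functions also holds for the entries of $M$.

**Subcase I.** *There is no law of any degree on $I$.* Any collection of more than $10L$ rational functions over $\mathbb Q$ in $10L$ variables is algebraically dependent. By Lemma 2, $m^2\le10L$. Hence $s\ge m^2/10-m$, which proves (iii).

**Subcase II.** *We assume only that there is no rational law on $I$.* We count dimensions as in [19]. Form the $2^{m^2}$ products of subsets of the quotients $N_{ji}/\Delta$, and multiply each by $\Delta^{m^2}$. The results are polynomials of degree at most $2Lm^3$ in $10L$ variables. By Lemma 2 they are linearly independent over $\mathbb Q$. Therefore

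$$2^{m^2}\le(2Lm^3+1)^{10L}.$$

Either $L>m^2$, or $L\ge m^2/(10\log_2(2m^5+1))$. In both cases $s=L-m=\Omega(n^2/\log n)$, which proves (ii).

The same orders of growth hold for computing only the optimal value, since $O(n)$ further steps compare that value with the cost of the center at $-y_0$.

## 4. The rational case

As in [13], define for $j\le k$

$$w(j,k)=\sum_{t=j}^k a_tf(v_t-v_j),\qquad \bar w(j,k)=\sum_{t=j}^k a_tf(v_k-v_t).$$

We describe a subquadratic preprocessing phase after which these sums are cheap to evaluate. On each piece write the rational law as $Q(x,y)f(x+y)=\widetilde Q(x,y)$, where

$$Q(x,y)=\xi(x)\cdot\eta(y),\qquad \widetilde Q(x,y)=\tilde\xi(x)\cdot\eta(y), \tag{4.1}$$

and $\xi,\tilde\xi,\eta:J\to\mathbb R^r$. Padding with zeros, we use one constant $r$ for all pieces.

The set of $x$ with $Q(x,\cdot)\equiv0$ is tame and contains no interval, so it is finite. Call these values *singular*. For every other $x$, the function $Q(x,\cdot)$ has $O(1)$ zeros, by analyticity and (T2).

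Put $b=\lceil\sqrt n\rceil$ and $g=\lfloor b^{1/(10r)}\rfloor$. Divide the points into $O(n/b)$ *blocks* of at most $b$ consecutive points. Divide each block into $O(b/g)$ *groups* of at most $g$ consecutive points.

**Lemma 3.** *The sums $V(\Gamma,j)=\sum_{t\in\Gamma}a_tf(|v_t-v_j|)$, for all groups $\Gamma$ and all indices $j$, can be computed in $O(n^{2-1/(40r)})$ time.*

**Proof.** We treat each ordered pair of blocks $(T,T')$ separately, with $\Gamma\subseteq T$ and $j\in T'$. Call the pair *regular* if all distances between the two blocks lie in one piece $I$, and both blocks have diameter less than the length $|J|$, which may be infinite.

There are only $O(n/b)$ irregular pairs. If the distances do not lie in one piece, then the interval spanned by one block, shifted by a breakpoint, meets the interval spanned by the other. Two families of $O(n/b)$ disjoint intervals have $O(n/b)$ intersecting pairs. Otherwise the distances lie in a bounded piece and one block has diameter at least $|J|$. Given the other block, this wide block must lie in one of two windows of length $2|J|$, so there are $O(1)$ choices for it. Direct summation handles all irregular pairs in $O(nb)$ time.

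Now let the pair be regular. By symmetry suppose that $T$ lies to the right of $T'$. The intervals $v_t-J$, $t\in T$, and $v_j+J$, $j\in T'$, intersect pairwise, so they have a common point $o$. Then $x_t=v_t-o$ and $y_j=o-v_j$ all lie in $J$, and the distances are $x_t+y_j$.

Compute the terms with singular $x_t$ directly, in $O(b)$ time, and set them aside. For the remaining indices of a group $\Gamma$, and a vector $Y$ of $r$ indeterminates, write

$$\sum_{t\in\Gamma}a_t\,\frac{\tilde\xi(x_t)\cdot Y}{\xi(x_t)\cdot Y}=\frac{N_\Gamma(Y)}{D_\Gamma(Y)},\qquad D_\Gamma(Y)=\prod_{t\in\Gamma}\xi(x_t)\cdot Y. \tag{4.2}$$

Both polynomials have degree at most $g$, and so have at most $(g+1)^r=O(b^{0.1})$ coefficients. Adding one fraction at a time, we find the coefficients for all groups of $T$ in $O(b^{1.1})$ time. The same time suffices to evaluate all monomials of degree at most $g$ at the points $\eta(y_j)$.

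Evaluating every $N_\Gamma$ and $D_\Gamma$ at every $\eta(y_j)$ is now the product of an $O(b/g)\times O(b^{0.1})$ matrix and an $O(b^{0.1})\times b$ matrix. By Coppersmith's theorem [6] (see also [20]), a $K\times K^{0.17}$ matrix and a $K^{0.17}\times K$ matrix can be multiplied in $O(K^{2+\rho})$ operations, for every fixed $\rho>0$. Apply it $O(g)$ times, with $K=\Theta(b/g)=\Omega(b^{0.9})$ and $\rho=1/(20r)$. The time is $O(b^{2-1/(20r)})$.

If $D_\Gamma(\eta(y_j))\ne0$, then (4.1) and (4.2) give the required sum with one division. The $y_j$ are distinct and each $Q(x_t,\cdot)$ has $O(1)$ zeros, so the denominator vanishes for only $O(b)$ pairs $(\Gamma,j)$. We sum these directly in $O(bg)$ time. Adding over the $O(n^2/b^2)$ pairs of blocks proves the lemma. $\square$

For each $j$, store the prefix sums of $V(\Gamma,j)$ over the groups. This takes $O(n^2/g)$ time. An interval of indices consists of consecutive whole groups and at most $2g$ other points. Hence any $w(j,k)$ or $\bar w(j,k)$ can now be evaluated in $O(g)$ time.

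It remains to impose $|S|\le p$. Put $U=f(v_n-v_1)\max_ta_t$, and consider the complete acyclic graph on the vertices $1-p,\dots,n+1$. For $1\le t,j,k\le n$ let

$$f_t^-(j)=a_tf(\max\{v_t-v_j,0\}),\qquad f_t^+(k)=a_tf(\max\{v_k-v_t,0\}).$$

For $j\le0$ let $f_t^-(j)=U$ and $f_t^+(j)=0$. Let $f_t^+(n+1)=U$, and put $C_k=0$ outside $1,\dots,n$. The arc $(j,k)$, $j<k$, has length

$$\lambda(j,k)=C_k+\sum_{t=1}^n\min\{f_t^-(j),f_t^+(k)\}.$$

A path from $1-p$ to $n+1$ with $p+1$ arcs has $p$ interior vertices, of which at most $p-1$ are nonpositive. Its positive interior vertices form a feasible set $S$, and its length is the objective value of $S$. Every feasible set arises in this way.

Since $f_t^-$ is nonincreasing, $f_t^+$ is nondecreasing, and the minimum of two numbers is supermodular, we have

$$\lambda(j,k)+\lambda(j',k')\le\lambda(j,k')+\lambda(j',k),\qquad j<j'<k<k'. \tag{4.3}$$

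For $1\le j<k\le n$, the length is $C_k+w(j,h)+\bar w(h+1,k)$, where $h$ is the last index with $v_h\le(v_j+v_k)/2$. The other arcs have length $0$, $C_k+\bar w(1,k)$, $w(j,n)$ or $nU$. Thus each length is available in $O(g+\log n)$ time.

Aggarwal, Schieber and Tokuyama [1] find a shortest path with $q$ arcs in a complete acyclic graph on $K$ vertices satisfying (4.3), using $O(K\sqrt{q\log K}+K\log K)$ steps and length evaluations. Here $K\le2n+1$ and $g=O(n^{1/20})$, so this phase takes $O(n^{1.6})$ time. Part (i) follows, with $\delta=1/(40r)$.

## 5. Special disutility functions

Suppose that on each piece $f$ is a rational function of $x$ and finitely many exponentials $e^{\mu x}$. Expanding $(x+y)^k$ and $e^{\mu(x+y)}$ gives a rational law, so part (i) applies. This covers piecewise polynomial, hyperbolic, exponential and logistic disutilities.

To rule out a law we use translates. Given (1.2), let $\mathbb F$ be the field generated over $\mathbb R$ by $x$ and the finitely many factors that depend on $x$. We have $Q_d(\cdot,y)\not\equiv0$ for all but finitely many $y\in J$. For these $y$, the translate $f(\cdot+y)$ is algebraic over $\mathbb F$, and it belongs to $\mathbb F$ if $d=1$. In particular, if a law exists, the translates generate a field of finite transcendence degree.

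**Subcase I.** $f(x)=1-e^{-x^2}$. The translates, together with $e^{-x^2}$, generate all the functions $e^{-2yx}$, $y>0$. These are algebraically independent when the values $y$ are linearly independent over $\mathbb Q$. So there is no law, and by (iii) and [13] the complexity is $\Theta(n^2)$.

Here the hard points can be given explicitly. Let the $x_i$ and $y_j$ in (3.1) be the square roots of $2m+1$ distinct primes. The algebraic numbers $(x_i+y_j)^2$ are linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem the numbers $e^{-(x_i+y_j)^2}$ are algebraically independent, and hence so are the entries of $M$.

**Subcase II.** $f(x)=\log(1+x)$, or $f(x)=x^\alpha$ with $\alpha>0$ irrational. Distinct translates have distinct branch points in the complex plane. Repeated continuation around one such point gives infinitely many values of that translate and leaves the others unchanged. A polynomial relation among translates would therefore vanish on a product of infinite sets, so it is trivial. Again the complexity is $\Theta(n^2)$.

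**Subcase III.** $f(x)=x^\alpha$ with $\alpha>0$ rational and not an integer. Continuation around $-y$ multiplies $(x+y)^\alpha$ by $e^{2\pi i\alpha}\neq1$. So no translate is a rational function of $x$ and the other translates, and infinitely many translates generate an infinite algebraic extension of $\mathbb R(x)$. Such an extension cannot lie in the finitely generated field $\mathbb F$. Thus there is no rational law, and the complexity is between $\Omega(n^2/\log n)$ and $O(n^2)$.

For a positive integer $\alpha$, by contrast, prefix sums of $a_tv_t^k$, $0\le k\le\alpha$, give $w$ and $\bar w$ in constant time, and the method of [13] solves the relaxed model in $O(n)$ time. The optimal exponent for the relaxed model with disutility $x^\alpha$ is therefore 1 when $\alpha$ is an integer and 2 for every other $\alpha>0$.

We close with the limits of these results. The lower bounds use setup costs and concern exact solutions. The hard inputs are near ties, and service costs can often be approximated much faster [10]. The proof does not cover algorithms that may err with small probability, or the floor function on an unbounded range, which is not tame. Finally, we do not know whether the factor $\log n$ in (ii) can be removed in this model.
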